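\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Fl}{\operatorname{Fl}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Schur forms of several matrices beyond pseudoforests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dmytryshyn proved that the quivers whose representations all admit a Schur form are the pseudoforests. We refine this theorem in two directions. First, for every quiver and every choice of matrix sizes, we give explicit linear inequalities that hold if and only if each complex collection of these sizes can be made upper triangular, with zeros in all positions $i>j$, by unitary changes of bases. The same inequalities guarantee a quasi-triangular form of each real collection under orthogonal changes of bases. A more general sufficient condition covers complex forms with arbitrary lower bandwidths. Second, for every connected quiver that is not a pseudotree, we determine how difficult it is to recognize the triangularizable collections of square matrices with rational entries. This takes polynomial time if, apart from pendant trees, the quiver consists of directed cycles that meet in a single vertex. For every other such quiver it is NP-hard.
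\end{abstract}

\section{Introduction}\label{intro}

Every square complex matrix is unitarily similar to an upper triangular matrix, and every square real matrix is orthogonally similar to a quasi-upper-triangular one. These are the \emph{Schur forms}. Their counterparts for matrix pencils \cite{GVL} and for periodic eigenvalue problems \cite{BGV} are standard tools of numerical linear algebra. Dmytryshyn \cite{Dm} placed all these reductions in one framework. He attached the matrices to the arrows of a directed graph and proved that a Schur form always exists exactly when the graph is a \emph{pseudoforest}, i.e., when each of its connected components contains at most one cycle, directions being ignored. A connected pseudoforest is a \emph{pseudotree}.

The negative half of this theorem rests on one collection of square matrices of equal size. Two questions therefore remain for graphs with several cycles. For which sizes of the matrices does a Schur form still always exist? When it does not, can we recognize the collections that have one? These questions are the subject of this paper.

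Let $G$ be a \emph{quiver}, i.e., a finite directed graph with loops and multiple arrows allowed. We write $V$ for its set of vertices, $E$ for its set of arrows, and $s(e),t(e)$ for the source and the target of $e\in E$. For $W\subseteq V$, let $E(W)$ be the set of arrows all of whose ends lie in $W$. Given positive integers $d=(d_v)_{v\in V}$, a \emph{collection of size $d$} consists of one $d_{t(e)}\times d_{s(e)}$ matrix $A_e$ for each arrow. The admissible transformations are
\[
A_e\mapsto U_{t(e)}^HA_eU_{s(e)},\qquad e\in E,
\]
where the $U_v$ are unitary in the complex case and orthogonal in the real case. A possibly rectangular matrix $[t_{ij}]$ is \emph{upper triangular} if $t_{ij}=0$ for $i>j$. It is \emph{quasi-upper-triangular} if $t_{ij}=0$ for $i>j+1$ and no two consecutive subdiagonal entries are both nonzero.

We show that every complex collection of size $d$ can be made upper triangular if and only if
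\begin{equation}\label{main}
\sum_{e\in E(W)}(d_{t(e)}-k)\ \le\ \sum_{v\in W}(d_v-k)
\qquad\text{for all }\ \emptyset\ne W\subseteq V,\quad 1\le k\le\min_{v\in W}d_v .
\end{equation}
If all $d_v$ equal some $n\ge2$, then \eqref{main} says that $|E(W)|\le|W|$ for all $W$, i.e., that $G$ is a pseudoforest. For unequal sizes, many more quivers qualify.

\begin{example}\label{ex}
Let $u$ and $v$ be vertices with $d_u=n$ and $d_v=m$. The table shows what \eqref{main} means for three quivers, each with more than one cycle.
\begin{center}
\begin{tabular}{cll}
\hline
&Arrows&Condition \eqref{main}\\ \hline
(a)&three arrows $u\to v$&$n\ge 2m-1$\\
(b)&two arrows $u\to v$ and a loop at $v$&$n\ge 2m-1$\\
(c)&one arrow $u\to v$ and a loop at each vertex&$m=1$\\ \hline
\end{tabular}
\end{center}
For instance, by (a), any three complex $3\times5$ matrices have a common Schur form, while three general $3\times 4$ matrices do not.
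\end{example}

The criterion \eqref{main} is Theorem~\ref{complex}. Its sufficiency is a special case of Theorem~\ref{band}, which allows a separate lower bandwidth for each matrix and contains the complex pseudoforest theorem for matrices of all sizes. For general bandwidths our condition is only sufficient. Theorem~\ref{real} shows that \eqref{main} also yields real quasi-triangular forms, in which the matrices on any prescribed forest are triangular. Theorem~\ref{hard} answers the second question for square matrices. It divides the connected quivers that are not pseudotrees into two explicit classes: for one, the problem reduces to triangularization by a single similarity, and for the other it is NP-hard.

A complex Schur form is the same thing as a flag of subrepresentations with prescribed dimensions. Schofield \cite{Sch} gave a recursive criterion for a general representation to have one subrepresentation of prescribed dimensions, and Baldoni, Vergne, and Walter \cite{BVW} refined it to Schubert positions. The sufficiency in Theorem~\ref{complex} can also be derived from Schofield's criterion by deflation. The Chern class method that we use is due to Crawley-Boevey \cite{CB} for subrepresentations, and An and \DJ okovi\'c \cite{AD} used characteristic classes for zero patterns of one matrix. Recently Fei \cite[Corollary 2.3]{Fei} showed that a general representation has a flag of subrepresentations of a given type exactly when a certain top Chern class is nonzero. Theorem~\ref{complex} decides this nonvanishing for Schur flags by explicit inequalities. These criteria for quivers concern algebraically closed fields and do not give the real forms.

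For individual collections, the case of one vertex is McCoy's theorem \cite{Mc}. Fertin, Rusu, and Vialette \cite{FRV} proved that it is NP-complete to decide whether independent row and column permutations make a matrix triangular. This implies NP-hardness for the quiver in Example~\ref{ex}(c): put diagonal matrices with distinct diagonal entries on the loops. Our reduction is different. It is in the spirit of the constructions that encode many matrices in a few \cite{BS} and projective varieties in quiver Grassmannians \cite{Ri}. We are not aware of an earlier classification for all quivers.

\section{Existence and recognition of Schur forms}\label{results}

We first treat all collections of a given size, over $\C$ and then over $\R$, and afterwards turn to individual collections. A \emph{flag} in an $n$-dimensional space is a chain $0=F_0\subset F_1\subset\dots\subset F_n$ with $\dim F_i=i$. Every flag has an adapted orthonormal basis, so reducing matrices amounts to finding suitable flags.

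\begin{theorem}\label{complex}
Let $G$ be a quiver and let $d$ be a vector of sizes. Every complex collection of size $d$ can be made upper triangular by admissible unitary transformations if and only if \eqref{main} holds. If \eqref{main} fails, then the collections that can be so reduced lie in a proper algebraic subset of the space of all collections.
\end{theorem}

We prove the existence part in greater generality. Fix an integer $b_e$ for each arrow, and ask for zeros in the positions $i>j+b_e$ of the transformed matrix $A_e$. Thus $b_e=0$ gives a triangular matrix and $b_e=1$ a Hessenberg matrix. Let $z(e,j)$ be the number of zeros required in column $j$.

The \emph{column graph} of $(G,d,b)$ has a \emph{node} $(v,i)$ of \emph{capacity} $d_v-i$ for each $v\in V$ and $1\le i\le d_v$. It has a \emph{link} of \emph{load} $z(e,j)$ for each pair $(e,j)$ with $z(e,j)>0$. One end of this link is $(s(e),j)$. If $j+b_e\ge1$, then it has the second end $(t(e),j+b_e)$; otherwise it has only one end.

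\begin{theorem}\label{band}
Suppose that, for every set of nodes of the column graph, the total load of the links with all ends in this set is at most the total capacity of the set. Then every complex collection of size $d$ can be reduced by admissible unitary transformations to matrices $T_e$ such that $(T_e)_{ij}=0$ whenever $i>j+b_e$.
\end{theorem}

Replace each link by as many copies as its load, and each node by as many copies as its capacity. Hall's marriage theorem then shows that the hypothesis is equivalent to the existence of a \emph{distribution}: a splitting of each load into nonnegative integers assigned to the ends of its link, such that no node receives more than its capacity.

\begin{remark}[Rectangular matrices on a pseudoforest]\label{shapes}
In a pseudoforest we can assign to each arrow $e$ one of its ends $\varphi(e)$ so that $\varphi$ is injective: walk around each cycle, and move away from the cycle, or from a root, along the trees. Put $b_e=0$ if $\varphi(e)=t(e)$, and $b_e=d_{t(e)}-d_{s(e)}$ otherwise. These are the shapes produced by the $QR$ and $RQ$ decompositions. In the first case $z(e,j)$ is the capacity of $(t(e),j)$, and in the second case it is at most the capacity of $(s(e),j)$. So giving each load to the end over $\varphi(e)$ is a distribution. We recover the complex pseudoforest theorem of \cite{Dm} for all sizes.

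On a cycle, these shapes differ from the ones listed in \cite[Remark 1]{Dm}. That list needs a correction: for $1\to2\to1$ with $d=(1,2)$, it allows us to prescribe the shapes $[\,*\ \ 0\,]^\top$ and $[\,0\ \ *\,]$, which would force the scalar product of the two matrices to vanish.
\end{remark}

We recall the facts on Schubert classes that we need; see \cite{BB}, \cite[Chapter 10]{FuY}, and \cite[Chapters 12 and 14]{FuI}. Let $\Fl_n$ be the manifold of flags in $\C^n$, let $x_i=-c_1(F_i/F_{i-1})$, and let $h_m$ denote the complete homogeneous symmetric polynomial of degree $m$. A \emph{code} is an integer vector $c$ with $0\le c_i\le n-i$ for $i=1,\dots,n$. The \emph{weight} of $x^a$ is $\sum_i ia_i$.

\begin{itemize}
\item[(S1)] The relations $h_{n-i+1}(x_1,\dots,x_i)=0$ hold in $H^*(\Fl_n;\mathbb Z)$. The Schubert classes $\sigma_c$, indexed by the codes, form a basis. The class $\sigma_c$ is represented by a Schubert polynomial, which is $x^c$ plus monomials of the same degree and smaller weight.
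\item[(S2)] On a product of flag manifolds, the tensor products of Schubert classes form a basis. Products of these basis elements, and top Chern classes of globally generated vector bundles, have nonnegative coordinates in this basis.
\end{itemize}
Give $\sigma_c$ the weight of $x^c$. The relations in (S1) express $x_i^{n-i+1}$ through monomials of smaller weight. Induction on the weight therefore gives the following.
\begin{itemize}
\item[(S3)] If $a$ is a code, then $x^a$ equals $\sigma_a$ plus a combination of Schubert classes of the same degree and smaller weight. Otherwise $x^a$ equals such a combination alone.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{band}]
Fix a distribution. Consider one arrow $e$, and write $n=d_{s(e)}$, $m=d_{t(e)}$, $b=b_e$, and $z_j=z(e,j)$. Over $(F,F')\in\Fl_n\times\Fl_m$, take the quotient of $\Hom(\C^n,\C^m)$ by the subspace of maps $A$ with $AF_j\subseteq F'_{m-z_j}$ for all $j$. These quotients form a globally generated vector bundle $\mathcal E_e$. It has a filtration with factors $\Hom(F_j/F_{j-1},\C^m/F'_{m-z_j})$. Let $x_j$ and $y_i$ be the classes defined above for $F$ and $F'$. The total Chern class of $\C^m/F'_l$ is $\prod_{i\le l}(1-y_i)^{-1}$, so the top Chern class of $\mathcal E_e$ is
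\begin{equation}\label{eta}
\eta_e=\prod_{j=1}^n h_{z_j}(x_j,y_1,\dots,y_{m-z_j}).
\end{equation}

Give $x_j$ the weight $j+b$ and $y_i$ the weight $i$. The shift by $b$ does not affect (S3), since (S3) preserves degrees. If the link $(e,j)$ has two ends, then $m-z_j=j+b$, and the monomials of largest weight in the $j$th factor of \eqref{eta} are the $x_j^py_{j+b}^q$ with $p+q=z_j$. If it has one end, the factor is $x_j^{z_j}$. Hence the monomials of largest weight in \eqref{eta} correspond bijectively to the splittings of the loads of the links $(e,j)$, and each has coefficient $1$.

Let $x^{p(e)}y^{q(e)}$ be the monomial that corresponds to our distribution. Both $p(e)$ and $q(e)$ are codes, because no capacity is exceeded. By (S3), no other monomial of \eqref{eta} contributes to $\sigma_{p(e)}\otimes\sigma_{q(e)}$. By (S2), we conclude that
\begin{equation}\label{term}
\eta_e=\sigma_{p(e)}\otimes\sigma_{q(e)}+\text{a nonnegative combination of basis elements}.
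\end{equation}

Now pull all the $\mathcal E_e$ back to $\prod_v\Fl_{d_v}$ and take their direct sum $\mathcal E$. For a loop, the pullback goes through the diagonal. By \eqref{term} and (S2), the top Chern class of $\mathcal E$ is the sum of $\bigotimes_v\tau_v$ and a nonnegative combination of basis elements, where
\[
\tau_v=\prod_{s(e)=v}\sigma_{p(e)}\prod_{t(e)=v}\sigma_{q(e)}
\]
is itself a nonnegative combination of Schubert classes. Let $c$ be the sum of the codes occurring in this product. Its $i$th entry is the amount received by the node $(v,i)$, so $c$ is a code. By (S1) and (S3), the coefficient of $\sigma_c$ in $\tau_v$ is $1$. Thus the top Chern class of $\mathcal E$ is nonzero.

Every collection defines a section of $\mathcal E$, and this section must vanish somewhere. Orthonormal bases adapted to the flags at such a point give the required zeros.
\end{proof}

\begin{proof}[Proof of Theorem \ref{complex}]
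Take $b_e=0$ for all $e$. Each link then joins $(s(e),k)$ to $(t(e),k)$ for some $k$ and has load $d_{t(e)}-k$. It suffices to test the hypothesis of Theorem~\ref{band} on sets of nodes with a common $k$, and there it is \eqref{main}.

Suppose that \eqref{main} fails for $W$ and $k$. If a collection can be made upper triangular, then the first $k$ columns of the $U_v$ span subspaces $F_v$, $v\in W$, with $A_eF_{s(e)}\subseteq F_{t(e)}$ for all $e\in E(W)$. Let $D$ be the dimension of the space of collections. The pairs formed by a collection and such a family of subspaces make up a vector bundle over a product of Grassmannians. Its total space has dimension
\[
D+k\sum_{v\in W}(d_v-k)-k\sum_{e\in E(W)}(d_{t(e)}-k)<D.
\]
Its image in the space of collections is therefore contained in a proper algebraic subset.
\end{proof}

Over $\R$, complex conjugation cannot be used directly to produce $2\times2$ blocks. The first vectors of the complex flags may be real at some vertices and nonreal at others. We show that, generically and after adding auxiliary constraints, the problem then splits into two smaller problems of the same kind.

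\begin{theorem}\label{real}
Suppose that \eqref{main} holds, and let $E_0\subseteq E$ be a set of arrows that forms a forest. Then every real collection of size $d$ can be reduced by admissible orthogonal transformations to matrices $T_e$ that are upper triangular for $e\in E_0$ and quasi-upper-triangular for $e\notin E_0$.
\end{theorem}

\begin{remark}
For square matrices on a pseudoforest, let $E_0$ omit one arrow of each cycle. This gives the real Schur form of \cite{Dm}. In general the positions of the $2\times2$ blocks may depend on the matrix. Condition \eqref{main} is not necessary for a quasi-triangular form, since every $2\times 2$ matrix is quasi-triangular.
\end{remark}

\begin{proof}[Proof of Theorem \ref{real}]
We prove a stronger statement. Besides the ordinary arrows, we allow \emph{anchored} arrows, which have a source but no target. The matrix of an anchored arrow $e$ has some number $r_e\ge1$ of rows and is transformed from the right only. For an ordinary arrow put $r_e=d_{t(e)}$. With $a_+=\max(a,0)$, assume that
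\begin{equation}\label{anch}
\sum_{e\in E(W)}(r_e-k)_+\le\sum_{v\in W}(d_v-k)
\qquad\text{for all }\ \emptyset\ne W\subseteq V,\quad 1\le k\le\min_{v\in W}d_v.
\end{equation}
We claim that the conclusion of the theorem holds and that, in addition, all anchored matrices become upper triangular. We use induction on $\sum_vd_v$; the case $V=\emptyset$ is trivial. The required forms make up a closed set and the orthogonal groups are compact. So the reducible collections form a closed set, and we may disregard any set of collections of measure zero.

\smallskip\noindent\emph{Step 1: invariant complex lines.}
Put
\[
\kappa(W)=\sum_{v\in W}(d_v-1),\qquad \rho(W)=\sum_{s(e)\in W}(r_e-1).
\]
By \eqref{anch} with $k=1$ and Hall's theorem, each number $r_e-1$ can be split among the ends of $e$ so that each vertex $v$ receives at most $d_v-1$. For each unused unit at $v$, add an anchored arrow with source $v$ and two rows. This preserves \eqref{anch}: for $k=1$ because the splitting extends, and for $k\ge2$ because the new terms are zero. The claim for the enlarged quiver implies the claim for the original one. We may thus assume that each $v$ receives exactly $d_v-1$. In particular, $\rho(V)=\kappa(V)$.

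For an anchored arrow, let $L_{t(e)}$ stand for the first coordinate line of $\C^{r_e}$. Every collection admits complex lines $L_v\subseteq\C^{d_v}$ such that
\begin{equation}\label{lines}
A_eL_{s(e)}\subseteq L_{t(e)}\qquad\text{for all }e.
\end{equation}
Indeed, such lines are the zeros of a section of $\bigoplus_e\Hom(L_{s(e)},\C^{r_e}/L_{t(e)})$ on $\prod_v\C\mathbb P^{d_v-1}$. In terms of the hyperplane classes $\xi_v$, the top Chern class of this bundle is
\[
\prod_{e\text{ ordinary}}h_{r_e-1}(\xi_{s(e)},\xi_{t(e)})\prod_{e\text{ anchored}}\xi_{s(e)}^{\,r_e-1}.
\]
This polynomial has nonnegative coefficients, and our splitting shows that it contains $\prod_v\xi_v^{d_v-1}$. So the class is nonzero.

\smallskip\noindent\emph{Step 2: real and nonreal lines.}
Choose a solution of \eqref{lines} for a real collection. Let $R$ be the set of vertices with $L_v=\overline{L_v}$, and let $N=V\setminus R$. We show that, outside a set of collections of measure zero,
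\begin{equation}\label{tight}
\text{no arrow goes from $R$ to $N$},\qquad\text{and}\qquad\rho(R)=\kappa(R).
\end{equation}

Let $D$ be the total number of matrix entries, and fix an ordinary arrow $e$. The pairs of a complex collection and lines that satisfy \eqref{lines} and $A_eL_{s(e)}=0$ form a variety of dimension $D+\kappa(V)-\rho(V)-1=D-1$. The real collections in its image have measure zero. So we may assume that $L_{t(e)}=A_eL_{s(e)}$ for all ordinary arrows. This gives the first assertion. It follows that the arrows starting in $R$ are exactly those of $E(R)$, and hence $\rho(R)\le\kappa(R)$ by \eqref{anch}.

Now fix a partition $V=R\sqcup N$ with no arrow from $R$ to $N$. The families of lines that are real exactly on $R$, if there are any, form a manifold of real dimension $\kappa(R)+2\kappa(N)$. For fixed lines, \eqref{lines} imposes $r_e-1$ independent real linear conditions on $A_e$ if $s(e)\in R$. If $s(e)\in N$, it imposes $2(r_e-1)$ conditions: a vector $x$ spanning $L_{s(e)}$ has independent real and imaginary parts, so $A\mapsto Ax$ maps the real matrices onto $\C^{r_e}$. The pairs of a real collection and such a solution therefore form a manifold of dimension
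\[
D+\kappa(R)+2\kappa(N)-\rho(R)-2\rho(N)=D+\rho(R)-\kappa(R).
\]
If $\rho(R)<\kappa(R)$, its image in the space of collections has measure zero. There are finitely many partitions, so \eqref{tight} follows.

\smallskip\noindent\emph{Step 3: the cases $N=\emptyset$ and $R=\emptyset$.}
If $N=\emptyset$, choose real orthonormal bases whose first vectors span the $L_v$. The first column of every matrix then vanishes below its first entry. Delete the first row and column of every matrix, and discard the vertices and matrices that become empty. The remaining problem satisfies \eqref{anch}, because its inequalities for $k$ are the old ones for $k+1$. The induction hypothesis finishes this case.

If $R=\emptyset$, let $P_v$ be the real plane whose complexification is $L_v+\overline{L_v}$. Each ordinary matrix maps $P_{s(e)}$ into $P_{t(e)}$. Each anchored matrix maps $P_{s(e)}$ into the first coordinate line. Choose a root in each tree of $E_0$ and move away from it, applying a $QR$ or $RQ$ decomposition at each arrow. This gives orthonormal bases of the planes in which the $2\times2$ blocks of the arrows in $E_0$ are upper triangular. Extend them to orthonormal bases of the whole spaces, and delete the first two rows and columns of every matrix. The induction hypothesis applies again, now by \eqref{anch} for $k+2$.

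\smallskip\noindent\emph{Step 4: the case where $R$ and $N$ are both nonempty.}
Reduce the matrices of $E(R)$ by induction, and fix the resulting bases on $R$. Regard each arrow from $N$ to $R$ as anchored. By induction, it remains to verify \eqref{anch} for the resulting problem on $N$.

For $W\subseteq N$, let $E'(W)$ be the set of arrows of the new problem whose ends lie in $W$. By \eqref{tight}, we have $E(W\cup R)=E'(W)\sqcup E(R)$. The old inequality for $W\cup R$ and $k=1$, together with $\rho(R)=\kappa(R)$, gives
\begin{equation}\label{first}
\sum_{e\in E'(W)}(r_e-1)\le\kappa(W).
\end{equation}
Let $1\le k\le\min_{v\in W}d_v$. Both sides of \eqref{anch} are additive over connected components, so we may assume that $W$ is connected. If all newly anchored arrows in $E'(W)$ have $r_e<k$, the required inequality is the old one for $W$ and $k$. Otherwise at least $|W|$ arrows in $E'(W)$ have $r_e\ge k$, namely one newly anchored arrow and the arrows of a spanning tree of $W$. Then \eqref{first} yields
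\[
\sum_{e\in E'(W)}(r_e-k)_+\le\sum_{e\in E'(W)}(r_e-1)-(k-1)|W|\le\sum_{v\in W}(d_v-k).\qedhere
\]
\end{proof}

We now turn to individual collections. For the rest of this section all matrices are $n\times n$, and $\F$ is $\R$ or $\C$. A collection is \emph{triangularizable over $\F$} if admissible transformations over $\F$ make all its matrices upper triangular. The components of a quiver can be treated separately, so we consider connected quivers.

The \emph{core} of a connected quiver that is not a pseudotree is obtained by repeatedly deleting a vertex of degree one together with its arrow. Here a loop contributes two to the degree. We call the quiver a \emph{bouquet} if its core consists of directed cycles that share one vertex $o$ and are otherwise disjoint.

\begin{theorem}\label{hard}
Fix a connected quiver $G$ that is not a pseudotree.
\begin{itemize}
\item[\rm(a)] Let $G$ be a bouquet, and let $B_1,\dots,B_p$ be the products of the matrices along its cycles, from $o$ to $o$. A collection is triangularizable over $\F$ if and only if one similarity over $\F$ makes $B_1,\dots,B_p$ upper triangular. For rational matrices, this can be decided in polynomial time.
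\item[\rm(b)] Let $G$ not be a bouquet, and fix $\ell\ge1$. From a system of quadratic forms with rational coefficients, one can construct in polynomial time a collection of rational square matrices on $G$ with the following properties. If the forms have a nontrivial common zero over $\F$, the collection is triangularizable over $\F$. If they have none, it cannot be reduced over $\F$ to a block upper triangular form in which all matrices have the same partition and the diagonal blocks have order at most $\ell$. In particular, deciding triangularizability over $\F$ on $G$ is NP-hard.
\end{itemize}
\end{theorem}

For $\F=\R$ and $\ell=2$, part (b) shows that it is also NP-hard to decide the existence of the real Schur form with one quasi-triangular matrix and all other matrices triangular.

The proof of (b) starts by passing to a quiver with two vertices. A \emph{minor} of $G$ is obtained by deleting arrows and contracting arrows that are not loops. As in the counterexample of \cite{Dm}, we can place identity matrices on the contracted arrows; we place zero matrices on the deleted ones. An identity matrix forces the flags at its two ends to coincide, and the same holds for the partial flags of a block form. So part (b) for a minor of $G$ implies part (b) for $G$.

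\begin{lemma}\label{minor}
A connected quiver that is neither a pseudotree nor a bouquet has a minor with two vertices $u,v$ and three arrows $\alpha,\beta,\gamma$ such that $\beta$ goes from $u$ to $v$, $\gamma$ starts at $u$, and at least one of $\alpha,\gamma$ ends at $v$.
\end{lemma}

\begin{proof}
It suffices to obtain either two parallel arrows $\beta,\gamma\colon u\to v$ and any third arrow $\alpha$, or an arrow $\beta\colon u\to v$ with a loop $\gamma$ at $u$ and a loop $\alpha$ at $v$.

The core is a minor. All its degrees are at least two and it has more arrows than vertices, so some degree is at least three. Suppose that two vertices have degree at least three. Contract all arrows of a spanning tree of the core except one on the path between these two vertices. Merging vertices of degrees $a,a'\ge2$ gives the degree $a+a'-2\ge\max(a,a')$. We thus obtain two adjacent vertices, each of degree at least three. If at least three arrows join them, two of these are parallel. Otherwise each vertex carries a loop.

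Suppose that only one vertex has degree at least three. The core then consists of at least two cycles that meet only in this vertex. Since the quiver is not a bouquet, one of these cycles has two arrows that point in opposite directions along it. Contracting its other arrows makes these two parallel. Another cycle supplies the third arrow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
(a) A product of upper triangular matrices is upper triangular, which proves necessity. For sufficiency, let $F,F''$ be flags and let $A,B$ be matrices with $BAF_i\subseteq F''_i$ for all $i$. We construct a flag $F'$ with $AF_i\subseteq F'_i$ and $BF'_i\subseteq F''_i$. Given $F'_{i-1}$, the space $F'_{i-1}+AF_i$ has dimension at most $i$. It lies in the preimage $B^{-1}F''_i$, which has dimension at least $i$. Choose $F'_i$ between these two spaces. Starting from a flag at $o$ that is invariant under all the $B_j$, we apply this construction successively along each cycle. We then treat the pendant trees by $QR$ and $RQ$ decompositions, as in \cite{Dm}.

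Let $\mathcal A$ be the unital algebra generated by the $B_j$. By McCoy's theorem \cite{Mc}, the $B_j$ are simultaneously triangularizable over $\C$ if and only if $C(B_iB_j-B_jB_i)$ is nilpotent for all $C\in\mathcal A$ and all $i,j$. Taking traces of powers shows that this is equivalent to
\[
\tr\bigl(C(B_iB_j-B_jB_i)\bigr)=0\qquad\text{for all }C\in\mathcal A\text{ and all }i,j.
\]
It suffices to test a basis of $\mathcal A$. A basis consisting of words of length less than $n^2$ is found in polynomial time by multiplying by the generators until the span stops growing. Over $\R$ we must also require that each $B_j$ has real spectrum, which Sturm's theorem decides in polynomial time. This is enough: a common complex eigenvector with real eigenvalues yields a real one, and we continue in the quotient.

\smallskip
(b) We may assume that $G$ is the quiver of Lemma~\ref{minor}. Let $\delta\in\{\alpha,\gamma\}$ be an arrow that ends at $v$.

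\smallskip\noindent\emph{Step 1: a space of matrices.}
Write the forms as $x^\top H_ix$ with symmetric $\nu\times\nu$ matrices $H_i$. Let $\mathcal L$ be the space of symmetric matrices $S$ over $\F$ with $\tr(H_iS)=0$ for all $i$. A symmetric matrix of rank one is a multiple of some $xx^\top$. So the forms have a nontrivial common zero if and only if $\mathcal L$ contains a matrix of rank one. We may assume that $\mathcal L\ne0$; otherwise there is no such zero, and we replace the system by $x_1^2,x_2^2$ in two variables.

Put $r=\ell+1$, $q=r\nu$, $m=q^2$, $Y=\F^q$, and
\[
X=\bigl\{[\,I_r\otimes S_1\ \ \cdots\ \ I_r\otimes S_q\,]:S_1,\dots,S_q\in\mathcal L\bigr\}.
\]
Then $\dim X\ge q$. For $1\le j\le m$, let $M_j\colon X\to Y$ select the $j$th column. For a subspace $K\subseteq X$, put $M(K)=\sum_jM_jK$.

If $S\in\mathcal L$ has rank one, we restrict all the $S_i$ to multiples of $S$ and obtain subspaces $X^*\subseteq X$ and $Y^*=M(X^*)$ with
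\begin{equation}\label{yes}
\dim X^*=q,\qquad\dim Y^*=r.
\end{equation}
If $\mathcal L$ contains no matrix of rank one, then
\begin{equation}\label{no}
\dim M(K)\ge2r\qquad\text{for every subspace }0\ne K\subseteq X.
\end{equation}

\smallskip\noindent\emph{Step 2: the collection.}
Attach to $u$ and $v$ the spaces
\[
X_0^u\oplus\bigoplus_{j=1}^m(X_j^u\oplus Y_j^u)\oplus P^u
\qquad\text{and}\qquad
\bigoplus_{j=1}^m(X_j^v\oplus Y_j^v)\oplus Z\oplus P^v.
\]
Here the $X_j^u,X_j^v$ are copies of $X$, and the $Y_j^u,Y_j^v$ and $Z$ are copies of $Y$. We take $\dim P^u=r$ and $\dim P^v=\dim X+r-q$, so that the two spaces have the same dimension. The three maps have the following blocks, and all their other blocks are zero:
\begin{itemize}
\item $A_\beta$ is the identity $X_j^u\to X_j^v$ and $Y_j^u\to Y_j^v$ for $1\le j\le m$;
\item $A_\gamma$ is the identity $X_{j-1}^u\to X_j^{t(\gamma)}$ for $1\le j\le m$, and $Y_{j-1}^u\to Y_j^{t(\gamma)}$ for $2\le j\le m$;
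\item $A_\alpha$ is $M_j\colon X_j^{s(\alpha)}\to Y_j^{t(\alpha)}$ for $1\le j\le m$;
\item in addition, $A_\delta$ is the identity $Y_m^{s(\delta)}\to Z$.
\end{itemize}
A rational basis of $\mathcal L$ gives rational matrices of these maps in polynomial time. A \emph{subrepresentation} is a pair of subspaces, one at $u$ and one at $v$, that is respected by the three maps.

\smallskip\noindent\emph{Step 3: a common zero gives a Schur form.}
Take $X^*,Y^*$ as in \eqref{yes}. We build two flags by adding one vector at $u$ and one at $v$ at a time, in the following order.
\begin{enumerate}
\item Add a basis of $P^u$, paired with a basis of $Y^*\subseteq Z$.
\item For $j=m,\dots,1$, add a basis of $Y^*$ in $Y_j^u$, paired with the same basis in $Y_j^v$. Then, for $j=m,\dots,1$, do the same with $X^*$ in $X_j^u$ and $X_j^v$.
\item Add $q-r$ independent vectors of $X^*\subseteq X_0^u$, paired with $q-r$ vectors that complete the basis of $Z$.
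\item For $j=m,\dots,1$, complete the bases of $Y_j^u$ and $Y_j^v$, pairing equal vectors. Then, for $j=m,\dots,1$, do the same in $X_j^u$ and $X_j^v$.
\item Add the remaining $\dim X-q+r$ basis vectors of $X_0^u$, paired with a basis of $P^v$.
\end{enumerate}
Each map sends each new vector to zero, to its partner, or into the span of the earlier vectors. Thus every stage is a subrepresentation, and the collection is triangularizable.

\smallskip\noindent\emph{Step 4: a block form gives a common zero.}
A block form as in the statement gives a chain of subrepresentations from zero to the whole pair of spaces. Each member has equal dimensions at $u$ and $v$, and these dimensions increase by at most $\ell$ at each step.

We may assume that each member is the direct sum of its intersections with the summands of Step 2. To see this, give $X_j^u,X_j^v$ the degree $(j,0)$, give $Y_j^u,Y_j^v$ the degree $(j,1)$, and give $P^u,P^v$ the degree $(-1,0)$. Put $\deg\beta=(0,0)$, $\deg\gamma=(1,0)$, and $\deg\alpha=(0,1)$, and give $Z$ the degree $(m,1)+\deg\delta$. The three maps are homogeneous, and distinct summands at the same vertex have distinct degrees. Order the degrees lexicographically, and replace each subspace by the span of the leading homogeneous components of its vectors. This preserves dimensions and inclusions. It also preserves subrepresentations, because a homogeneous map sends the leading component of a vector to zero or to the leading component of its image.

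Consider one member of the chain. Denote its components by $\widetilde X_j^u$, $\widetilde Y_j^u$, $\widetilde Z$, and so on, and regard them as subspaces of $X$ or $Y$. The map $A_\beta$ gives $\widetilde X_j^u\subseteq\widetilde X_j^v$ and $\widetilde Y_j^u\subseteq\widetilde Y_j^v$. Therefore, wherever the unspecified ends of $\alpha$ and $\gamma$ are,
\begin{equation}\label{incl}
\widetilde X_{j-1}^u\subseteq\widetilde X_j^v,\qquad
\widetilde Y_{j-1}^u\subseteq\widetilde Y_j^v,\qquad
M_j\widetilde X_j^u\subseteq\widetilde Y_j^v,\qquad
\widetilde Y_m^u\subseteq\widetilde Z,
\end{equation}
for all $j$ for which the spaces are defined. Put
\[
K=\bigcap_{j=0}^m\widetilde X_j^u,\qquad
a=\sum_{j=1}^m\dim(\widetilde X_j^v/\widetilde X_j^u),\qquad
a'=\sum_{j=1}^m\dim(\widetilde Y_j^v/\widetilde Y_j^u).
\]

Intersect $\widetilde X_0^u$ successively with $\widetilde X_1^u,\dots,\widetilde X_m^u$. By \eqref{incl}, the space obtained before the $j$th intersection lies in $\widetilde X_j^v$, so this intersection lowers its dimension by at most $\dim(\widetilde X_j^v/\widetilde X_j^u)$. Hence
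\[
\dim\widetilde X_0^u\le\dim K+a.
\]
Next, add $\widetilde Y_m^v,\dots,\widetilde Y_1^v$ successively to $\widetilde Z$. By \eqref{incl}, the sum already contains $\widetilde Y_j^u$ when $\widetilde Y_j^v$ is added, and the final sum contains $M(K)$. Hence
\[
\dim M(K)\le\dim\widetilde Z+a'.
\]
Finally, the equality of the dimensions at $u$ and $v$ gives $a+a'+\dim\widetilde Z\le\dim\widetilde X_0^u+r$. Combining the three inequalities, we get
\begin{equation}\label{key}
\dim M(K)\le\dim K+r.
\end{equation}

Along the chain, $K$ grows from $0$ to $X$. At each step, the quotient of the new $K$ by the old one embeds in the direct sum of the corresponding quotients of the $\widetilde X_j^u$. So $\dim K$ increases by at most $\ell$. For the first nonzero $K$, inequality \eqref{key} gives $\dim M(K)\le\ell+r<2r$. Thus \eqref{no} fails, and the forms have a nontrivial common zero.

It remains to note that the existence of such a zero is NP-hard to decide over both fields. For integers $a_1,\dots,a_\nu$, the forms $x_i^2-x_1^2$, $2\le i\le\nu$, and $(\sum_ia_ix_i)^2$ have a nontrivial common zero exactly when $\sum_i\pm a_i=0$ for some choice of signs. This is the NP-complete partition problem \cite{GJ}.
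\end{proof}

\section{Applications and future work}\label{app}

We apply the results to matrix polynomials, find the quivers for which \eqref{main} has nontrivial solutions, and list the questions that we have not settled.

\medskip\noindent{\bf Triangularization of matrix polynomials.}
It is observed in \cite{Dm} that matrix polynomials of degree at least two cannot in general be triangularized by constant unitary matrices. We can now say exactly for which sizes they can.

\begin{corollary}
Let $g\ge1$. Every complex $m\times n$ matrix polynomial of degree at most $g$ can be made upper triangular by constant unitary transformations from the left and right if and only if
\[
n\ge g(m-1)+1.
\]
Under this inequality, every real such polynomial can be reduced by orthogonal transformations so that one prescribed coefficient is upper triangular and the others are quasi-upper-triangular. For each fixed $g\ge2$, it is NP-hard to decide whether a given square polynomial of degree at most $g$ with rational coefficients can be made upper triangular by such unitary, or orthogonal, transformations.
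\end{corollary}

\begin{proof}
The quiver has $g+1$ parallel arrows. Condition \eqref{main} reads $g(m-k)\le n-k$ for $1\le k\le\min(m,n)$, and the case $k=1$ implies the others. For $g\ge2$ the quiver is neither a pseudotree nor a bouquet. Apply Theorems~\ref{complex}, \ref{real}, and \ref{hard}.
\end{proof}

\noindent{\bf Finding admissible sizes.}
Both sides of \eqref{main} are linear in $k$. It therefore suffices to test $k=1$ and the values $k=d_v$. Each test is a maximum flow problem on the vertices of size at least $k$, so \eqref{main} can be checked in polynomial time. The sizes $d_v=1$ always satisfy it. The next corollary describes the quivers for which larger sizes are possible. They include all quivers without directed cycles.

\begin{corollary}
Let $C$ be the set of vertices that lie on a directed cycle or can be reached from one by a directed path. Condition \eqref{main} has a solution with all $d_v\ge2$ if and only if each vertex of $C$ is the target of exactly one arrow starting in $C$.
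\end{corollary}

\begin{proof}
Each vertex of $C$ is the target of at least one such arrow. Hence \eqref{main} for $W=C$ and $k=1$ proves necessity. Conversely, put $d_v=2$ on $C$. There is no directed cycle outside $C$, so for $v\notin C$ we can define recursively $d_v=2+\sum_{s(e)=v}(d_{t(e)}-1)$. In \eqref{main}, the arrows starting in $C$ have distinct targets in $C$, and so they contribute at most $\sum_{v\in W\cap C}(d_v-k)$. The arrows starting at a vertex $v\in W\setminus C$ contribute at most $d_v-k$.
\end{proof}

\noindent{\bf Other shapes and algorithms.}
For nonzero $b_e$, the hypothesis of Theorem~\ref{band} need not be necessary. Take four parallel arrows with $3\times3$ matrices and $b_e=1$. Their links have total load $4$, and their two ends have total capacity $3$. Nevertheless the four $(3,1)$ entries can be annihilated, since four bilinear forms have a common zero on $\C\mathbb P^2\times\C\mathbb P^2$. We leave open an explicit necessary and sufficient condition for all $b$, as well as a real version of Theorem~\ref{band}. Finally, our existence proofs use Chern classes. It would be useful to have a numerical method that computes these forms when \eqref{main} holds.

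{\small
\begin{thebibliography}{99}

\bibitem{AD} J.~An and D.~\v Z. \DJ okovi\'c, Zero patterns and unitary similarity, \emph{J. Algebra} 324 (2010), 51--80.

\bibitem{BVW} V.~Baldoni, M.~Vergne, and M.~Walter, Horn conditions for quiver subrepresentations and the moment map, arXiv:1901.07194.

\bibitem{BS} G.~R. Belitskii and V.~V. Sergeichuk, Complexity of matrix problems, \emph{Linear Algebra Appl.} 361 (2003), 203--222.

\bibitem{BB} N.~Bergeron and S.~Billey, RC-graphs and Schubert polynomials, \emph{Experiment. Math.} 2 (1993), 257--269.

\bibitem{BGV} A.~Bojanczyk, G.~H. Golub, and P.~Van Dooren, The periodic Schur decomposition: algorithms and applications, \emph{Proc. SPIE} 1770 (1992), 31--42.

\bibitem{CB} W.~Crawley-Boevey, Subrepresentations of general representations of quivers, \emph{Bull. London Math. Soc.} 28 (1996), 363--366.

\bibitem{Dm} A.~Dmytryshyn, Schur decomposition of several matrices, arXiv:2002.04550.

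\bibitem{Fei} J.~Fei, Flag varieties of general quiver representations: characteristic classes and semi-invariants, arXiv:2607.12458.

\bibitem{FRV} G.~Fertin, I.~Rusu, and S.~Vialette, Obtaining a triangular matrix by independent row-column permutations, in \emph{Algorithms and Computation (ISAAC 2015)}, Lecture Notes in Comput. Sci. 9472, Springer, 2015.

\bibitem{FuY} W.~Fulton, \emph{Young Tableaux}, Cambridge University Press, 1997.

\bibitem{FuI} W.~Fulton, \emph{Intersection Theory}, 2nd ed., Springer, 1998.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}, Freeman, 1979.

\bibitem{GVL} G.~H. Golub and C.~F. Van Loan, \emph{Matrix Computations}, 3rd ed., Johns Hopkins University Press, 1996.

\bibitem{Mc} N.~H. McCoy, On the characteristic roots of matric polynomials, \emph{Bull. Amer. Math. Soc.} 42 (1936), 592--600.

\bibitem{Ri} C.~M. Ringel, Quiver Grassmannians for wild acyclic quivers, \emph{Proc. Amer. Math. Soc.} 146 (2018), 1873--1877.

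\bibitem{Sch} A.~Schofield, General representations of quivers, \emph{Proc. London Math. Soc.} (3) 65 (1992), 46--64.

\end{thebibliography}
}

\end{document}
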